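\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\pd}{\partial}
\newcommand{\Kt}{\tilde K}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sect}[1]{\bigskip\noindent{\it #1}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{Consecutive Level Spacings of the Gaussian Unitary Ensemble
and Their Ratio: Derivation from a Rank-One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bulk of the Gaussian unitary ensemble (GUE) at $N\to\infty$,
the joint distribution of two consecutive level spacings and the
distribution of their ratio are governed by a system of differential
equations, which Nishigaki obtained from the general theory of Tracy and Widom.
We give a short, self-contained proof of this system and its boundary conditions.
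A dilation combined with a phase rotation changes the sine kernel,
conditioned on an eigenvalue at the origin, by a term of rank one at first order.
The system follows on differentiating one integral equation along this dilation
and with respect to an endpoint.
We also prove that the boundary conditions single out one solution.
As a further application, we express both distributions through a nonlinear
equation that does not involve the ratio and a linear equation that does.
\end{abstract}

\sect{1. Introduction.}
The ratio of two consecutive level spacings, proposed by Oganesyan and Huse
\cite{OH}, is a popular test of quantum chaos because it can be measured without
knowing the density of states. Atas et al.\ \cite{Atas} gave a surmise for its
random-matrix distribution and evaluated the large-$N$ limit numerically for the GUE.
The analytic answer in the GUE bulk is due to Nishigaki \cite{N24}.
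He showed that the J\'anossy density, the probability that an interval
$[a_1,a_2]$ around a given eigenvalue contains no other one, obeys a closed
system of partial differential equations (PDEs) in $a_1,a_2$, and of ordinary
differential equations (ODEs) along rays.
Symmetric intervals had been treated by Forrester and Odlyzko \cite{FO}.

The proof in Ref.\,\cite{N24} brings the conditioned kernel to integrable form by
a gauge transformation \cite{N21} and then invokes the theory of Tracy and Widom
(TW) \cite[Sects.\,II\,A--D]{TW}. That theory commutes the resolvent with powers
of $x$ and, separately, with a first-order differential operator.
The latter commutator produces delta functions at the endpoints, and its use
brings in auxiliary functions that have to be eliminated by recursion.
The ODEs emerge last, when terms of the PDEs cancel.
The extensions to the circular and Jacobi ensembles \cite{N25,N26} and the
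algorithmic version of the calculus by Alexander and Bornemann \cite{AB}
rest on the same commutators.

Our aim is to prove the whole system without this apparatus.
We differentiate along rays from the start, with the complex operator
$\Theta-ix$, where $\Theta$ dilates the variable and the interval together.
A single computation, Eq.\,(\ref{rule}) below, then gives both the radial
equations for the endpoint values and the formula for the resolvent.
It has no boundary terms and no auxiliary functions, and it does not need
the kernel in integrable form. The price is that the argument is special to
kernels obeying the rank-one identity (\ref{rank1}).

Several ingredients are classical. Complex exponentials and the variation of
endpoints go back to Jimbo, Miwa, M\^ori and Sato \cite{JMMS}, and our Step~2 is
the usual argument for the latter, as in Ref.\,\cite{TW}.
The form (\ref{CD}) of the resolvent is that of Ref.\,\cite{IIKS}.
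The real and imaginary parts of Eq.\,(\ref{rank1}) correspond to the two basic
commutators of TW; the saving comes from never separating them.
The final equations were rewritten in complex notation in Ref.\,\cite{N25}.
The idea that a change of bandwidth leads to a first-order linear system is
Krein's \cite{Krein}; see Refs.\,\cite{Widom,CT} for such systems in connection
with the sine kernel.

Section~2 fixes the setting and verifies the rank-one identity.
Section~3 states and proves the theorem, and reads off the spacing distributions.
Section~4, which the proof does not need, applies the same computation to the
unconditioned kernel. The numerical parts of Ref.\,\cite{N24}, including the
comparison with the Riemann zeroes, are not revisited.

\sect{2. J\'anossy density and a rank-one identity.}
Put $S(x)=\sin x/x$. With mean spacing $\pi$, the bulk eigenvalues of the GUE at
$N\to\infty$ have correlation functions $\det[K(t_m,t_n)]$, where
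$K(x,y)=S(x-y)/\pi$ \cite{Mehta}.
To condition on an eigenvalue at $0$, one adjoins this point to the determinant
and divides by $K(0,0)$. This replaces $K$ by its Schur complement
\begin{equation}
\Kt(x,y)=\frac{S(x-y)-S(x)S(y)}{\pi}.
\end{equation}
By inclusion--exclusion, the conditional probability $J=J_1(0;I)$ that
$I=[a_1,a_2]$ contains no further eigenvalue is the Fredholm determinant
\begin{equation}
J=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}
\Kt\binom{t_1\cdots t_n}{t_1\cdots t_n}d^nt .
\label{J}
\end{equation}
Here the two rows of arguments label the rows and columns of a determinant.

For $0\ne f\in L^2(I)$, the Fourier transform $\hat f$ is entire and so cannot
vanish outside $[-1,1]$. Hence
$\langle f,\Kt f\rangle\le\langle f,Kf\rangle
=\frac1{2\pi}\int_{-1}^1|\hat f|^2<\|f\|^2$,
and neither kernel has the eigenvalue $1$ on $I$.
Fredholm's theorem \cite{Fredholm} then says that $J\neq0$ and that,
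for continuous $g$, the equation
\begin{equation}
f(x)=g(x)+\int_I\Kt(x,t)f(t)\,dt\qquad(x\in\mathbb R)
\label{inteq}
\end{equation}
has the unique solution $f=Tg:=g+\int_IR(\cdot,t)g(t)\,dt$, where
\begin{equation}
R(x,y)=\bigl(T\Kt(\cdot,y)\bigr)(x)
=\frac1J\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}
\Kt\binom{x\ t_1\cdots t_n}{y\ t_1\cdots t_n}d^nt .
\label{R}
\end{equation}
The resolvent $R$ is real and symmetric. By Hadamard's inequality both series are
entire in $x,y,a_1,a_2$, which justifies the differentiations below.

Let $\Theta$ be the Euler operator in all free variables, the endpoints included.
For instance, $\Theta=x\pd_x+y\pd_y+a_1\pd_1+a_2\pd_2$ on $R(x,y)$, where
$\pd_j=\pd/\pd a_j$. Define $E$ and its real and imaginary parts by
\begin{equation}
E(x)=\psi(x)+i\varphi(x)=\frac{e^{ix}-S(x)}{\sqrt\pi}.
\end{equation}
From $(xS)'=\cos x$ we have $(\Theta\pm ix)S=e^{\pm ix}-S$.
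Therefore the operator $\Theta+1-i(x-y)$ sends
\[
S(x-y)\mapsto e^{-ix}e^{iy},\qquad
S(x)S(y)\mapsto e^{-ix}S(y)+S(x)e^{iy}-S(x)S(y).
\]
The difference factorizes:
\begin{equation}
\bigl(\Theta+1-i(x-y)\bigr)\Kt(x,y)=\bar E(x)E(y).
\label{rank1}
\end{equation}
Since $(\Theta-ix)e^{ix}=0$, we also have
\begin{equation}
(\Theta-ix)E=-\bar E .
\label{dE}
\end{equation}

\sect{3. Differential equations and spacing distributions.}
The unknowns of Ref.\,\cite{N24} are the following functions of $(a_1,a_2)$:
\begin{gather*}
q_j=(T\varphi)(a_j),\qquad p_j=(T\psi)(a_j),\qquad R_{jk}=R(a_j,a_k),\\
u=\int_I\varphi\,T\varphi,\qquad v=\int_I\psi\,T\varphi=\int_I\varphi\,T\psi,\qquad
w=\int_I\psi\,T\psi,
\end{gather*}
together with $U=1+u-w$ and $V=2v$. We abbreviate
\[
d_n=a_2^n-a_1^n,\qquad
h_j=a_j(q_j^2+p_j^2)+2Uq_jp_j-V(q_j^2-p_j^2),
\]
and write $O_n$ for terms of total degree at least $n$.
Parts (a)--(c) below are the result of Ref.\,\cite{N24}.
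Part (d) is implicit there. It needs an argument because the initial point is singular.

\medskip\noindent
{\bf Theorem.} {\it
Let $a_1\le0\le a_2$ with $a_1<a_2$, and let $(j,k)$ be $(1,2)$ or $(2,1)$.

\noindent{\rm(a)} As $a_1,a_2\to0$,
\begin{gather}
\ln J=-\frac{d_3}{9\pi}+\frac{2d_5}{225\pi}+O_6,\nonumber\\
\sqrt\pi\,q_j=a_j-\frac{a_j^3}{6}+\frac{d_3a_j}{9\pi}+\frac{a_j^5}{120}+O_6,\qquad
\sqrt\pi\,p_j=-\frac{a_j^2}{3}+\frac{a_j^4}{30}-\frac{d_4a_j}{36\pi}+O_6,\label{bc}\\
u=\frac{d_3}{3\pi}-\frac{d_5}{15\pi}+O_6,\qquad
v=-\frac{d_4}{12\pi}+O_6,\qquad w=\frac{d_5}{45\pi}+O_6.\nonumber
\end{gather}

\noindent{\rm(b)} The following PDEs hold:
\begin{gather}
R_{jk}=\frac{q_jp_k-p_jq_k}{a_j-a_k},\label{b1}\\
\begin{aligned}
a_j\pd_jq_j&=Uq_j+(V+a_j)p_j-(-1)^ka_kR_{jk}q_k,\\
a_j\pd_jp_j&=-Up_j+(V-a_j)q_j-(-1)^ka_kR_{jk}p_k,
\end{aligned}\label{b2}\\
\pd_kq_j=(-1)^kR_{jk}q_k,\qquad \pd_kp_j=(-1)^kR_{jk}p_k,\label{b3}\\
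\pd_ju=(-1)^jq_j^2,\qquad \pd_jv=(-1)^jq_jp_j,\qquad \pd_jw=(-1)^jp_j^2,\label{b4}\\
(-1)^{j-1}\pd_j\ln J=R_{jj}=p_j\pd_jq_j-q_j\pd_jp_j.\label{b5}
\end{gather}

\noindent{\rm(c)} Along a ray $(a_1,a_2)=(sb_1,sb_2)$, $s>0$,
\begin{gather}
s\frac{d}{ds}\begin{bmatrix}q_j\\p_j\end{bmatrix}
=\begin{bmatrix}U&V+a_j\\V-a_j&-U\end{bmatrix}
\begin{bmatrix}q_j\\p_j\end{bmatrix},\label{c1}\\
s\frac{dU}{ds}=\sum_{j=1}^2(-1)^ja_j(q_j^2-p_j^2),\qquad
s\frac{dV}{ds}=2\sum_{j=1}^2(-1)^ja_jq_jp_j,\label{c2}\\
s\frac{d\ln J}{ds}=h_1-h_2-(q_1p_2-p_1q_2)^2.\label{c3}
\end{gather}

\noindent{\rm(d)} The system {\rm(c)} has only one real solution on $0<s\le1$
for which $(q_j/s,\,p_j/s,\,U,\,V,\,\ln J)$ tends to $(b_j/\sqrt\pi,0,1,0,0)$ as
$s\to0$. Thus {\rm(a)} and {\rm(c)} determine $J$.}

\medskip
For the proof, put
\[
F=TE,\qquad z_j=F(a_j)=p_j+iq_j,\qquad W=1-\int_IEF=U-iV .
\]

\step{Step 1: dilation.}
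Rescaling $t$ along with the endpoints shows that
$\Theta\int_I(\cdots)\,dt=\int_I(\Theta+1)(\cdots)\,dt$,
where $\Theta$ on the right includes $t\pd_t$.
Apply $\Theta-ix$ to Eq.\,(\ref{inteq}), with $g$ smooth, and split $x=(x-t)+t$
under the integral. The product rule and Eq.\,(\ref{rank1}) give
\[
(\Theta-ix)f(x)=(\Theta-ix)g(x)+\bar E(x)\int_IEf
+\int_I\Kt(x,t)\,(\Theta-it)f(t)\,dt .
\]
This is again an equation of the form (\ref{inteq}). As $T\bar E=\bar F$, its solution is
\begin{equation}
(\Theta-ix)\,Tg=T(\Theta-ix)g+\bar F\int_IE\,Tg .
\label{rule}
\end{equation}
For $g=E$, Eq.\,(\ref{dE}) turns this into $(\Theta-ix)F=-W\bar F$.
At $x=a_j$ it reads
\begin{equation}
\Theta z_j=ia_jz_j-W\bar z_j ,
\label{dz}
\end{equation}
which is Eq.\,(\ref{c1}), because $\Theta=s\,d/ds$ on a ray.
For $g=\Kt(\cdot,y)$, add $(1+iy)R(x,y)$ to both sides of Eq.\,(\ref{rule})
and use Eq.\,(\ref{rank1}):
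\begin{equation}
\bigl(\Theta+1-i(x-y)\bigr)R(x,y)
=\bar F(x)\Bigl(E(y)+\int_IE(t)R(t,y)\,dt\Bigr)=\bar F(x)F(y).
\label{rank1R}
\end{equation}
So the resolvent inherits the rank-one identity. Its imaginary part,
\begin{equation}
(x-y)R(x,y)=\im\bigl(F(x)\bar F(y)\bigr),
\label{CD}
\end{equation}
gives Eq.\,(\ref{b1}) and, on the diagonal, $R_{jj}=\im(\bar z_jF'(a_j))$.

\step{Step 2: moving an endpoint.}
If $g$ does not depend on the endpoints, applying $\pd_j$ to Eq.\,(\ref{inteq})
gives the same equation for $\pd_jf$, with source $(-1)^j\Kt(x,a_j)f(a_j)$. Hence
\begin{equation}
\pd_j(Tg)(x)=(-1)^jR(x,a_j)\,(Tg)(a_j).
\label{end}
\end{equation}
This contains Eq.\,(\ref{b3}). Subtracting $a_k$ times Eq.\,(\ref{b3}) from
Eq.\,(\ref{c1}) gives Eq.\,(\ref{b2}).
For $g_1,g_2\in\{\varphi,\psi\}$, Eq.\,(\ref{end}) also gives
\[
\pd_j\int_Ig_1\,Tg_2
=(-1)^j\Bigl(g_1(a_j)+\int_Ig_1(t)R(t,a_j)\,dt\Bigr)(Tg_2)(a_j).
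\]
The bracket is $(Tg_1)(a_j)$, which proves Eq.\,(\ref{b4}) and hence Eq.\,(\ref{c2}).

Differentiating the $n$th term of Eq.\,(\ref{J}) sets one of its $n$ variables
equal to $a_j$. Comparison with Eq.\,(\ref{R}) gives $\pd_jJ=(-1)^{j-1}JR_{jj}$.
Moreover $\pd_jz_j=F'(a_j)+(-1)^jR_{jj}z_j$ by Eq.\,(\ref{end}), so
$\im(\bar z_j\pd_jz_j)=\im(\bar z_jF'(a_j))=R_{jj}$. This is Eq.\,(\ref{b5}).
Inserting Eqs.\,(\ref{b2}) and (\ref{b1}) into it, we find
\begin{equation}
a_jR_{jj}=h_j-a_k(a_2-a_1)R_{12}^2 .
\label{Rjj}
\end{equation}
Thus $\Theta\ln J=a_1R_{11}-a_2R_{22}=h_1-h_2-(a_2-a_1)^2R_{12}^2$,
which is Eq.\,(\ref{c3}). Parts (b) and (c) are proved.

\step{Step 3: the initial point.}
Since $\Kt(x,y)=xy/(3\pi)+O_4$ and $R=\Kt+O_5$, we have
\[
F(x)=E(x)+\frac{x}{3\pi}\int_ItE(t)\,dt+O_6,\qquad
\ln J=-\frac1\pi\int_I(1-S^2)+O_6,
\]
and $(u,v,w)=\int_I(\varphi^2,\varphi\psi,\psi^2)+O_6$.
Part (a) follows on inserting
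\[
\sqrt\pi\,E=ix-\frac{x^2}3-\frac{ix^3}6+\frac{x^4}{30}+\frac{ix^5}{120}+O_6,\qquad
1-S^2=\frac{x^2}3-\frac{2x^4}{45}+O_6 .
\]

Now take any solution as in (d). Eq.\,(\ref{c2}) says
$sW'=a_1z_1^2-a_2z_2^2=O(s^3)$, so $W=1+O(s^3)$.
Hence $\zeta_j=z_j/s$ and $\omega=(W-1)/s$ tend to $ib_j/\sqrt\pi$ and $0$.
They satisfy
\[
\zeta_j'=-\frac{2\re\zeta_j}{s}+ib_j\zeta_j-\omega\bar\zeta_j,\qquad
\omega'=-\frac{\omega}{s}+s(b_1\zeta_1^2-b_2\zeta_2^2).
\]
Let $\Delta(s)$ be the squared distance between two such solutions
$(\zeta_1,\zeta_2,\omega)$. The terms in $1/s$ contribute nonpositively to $\Delta'$,
and the others are polynomials in bounded quantities.
So $\Delta'\le C\Delta$ on $(0,1]$, and $\Delta(0+)=0$ forces $\Delta=0$.
Eq.\,(\ref{c3}) then fixes $\ln J$. This completes the proof. \hfill$\square$

\medskip
The spacing distributions follow. By definition, $J$ is the probability that the
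left neighbor of the eigenvalue at $0$ lies below $a_1$ and the right neighbor lies
above $a_2$. Eq.\,(\ref{end}) gives $\pd_1R_{22}=-R_{12}^2$, so by Eq.\,(\ref{b5})
their joint density is
\begin{equation}
P_{\rm c}(a_1,a_2)=-\pd_1\pd_2J=J\,(R_{11}R_{22}-R_{12}^2)\qquad(a_1<0<a_2).
\label{Pc}
\end{equation}
By Eqs.\,(\ref{b1}) and (\ref{Rjj}), the right-hand side is explicit in the solution
of the ODEs, with no differentiation left to perform.
Likewise, the spacing density is $JR_{22}$ at $(a_1,a_2)=(0,s)$, and the
nearest-neighbor density is $J(R_{11}+R_{22})$ at $(-s,s)$.
The substitution $(a_1,a_2)=(-ra,a)$ gives the density of the ratio $r=|a_1|/a_2$:
\begin{equation}
P_{\rm r}(r)=\int_0^\infty a\,P_{\rm c}(-ra,a)\,da .
\label{Pr}
\end{equation}
Because $\Kt(-x,-y)=\Kt(x,y)$, the variable $\min(r,1/r)$ has density
$2P_{\rm r}$ on $(0,1)$.

\sect{4. The ratio as a spectral parameter.}
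The computation in Sect.\,2 shows that $K$ itself satisfies Eq.\,(\ref{rank1}),
with $E^0=e^{ix}/\sqrt\pi$ in place of $E$. Here $(\Theta-ix)E^0=0$.
Eqs.\,(\ref{rule}), (\ref{rank1R}) and (\ref{end}) therefore hold for $K$,
as do the formulas of Step~2 for the derivatives of the determinant and of
$\int_Ig_1Tg_2$. Denote the analogues of $J,R,F$ by $D,R^0,F^0$.
Undoing the Schur complement in Eq.\,(\ref{J}) and comparing with Eq.\,(\ref{R})
gives the first of the standard formulas
\begin{equation}
J=\pi D\,R^0(0,0),\qquad
P_{\rm c}=\pi D\det\bigl[R^0(x,y)\bigr]_{x,y\in\{a_1,0,a_2\}} .
\label{minor}
\end{equation}
The second follows on applying $-\pd_1\pd_2$, as in Eq.\,(\ref{Pc}).
Step~1 supplies the values of $R^0$ that are needed here, including those at the
interior point.

Translate $I$ to $[-\ell,\ell]$. The conditioned eigenvalue moves to $\xi\ell$, where
\[
\ell=\frac{a_2-a_1}2,\qquad \xi=\frac{r-1}{r+1}.
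\]
For real $\eta$ put $f_\eta(\ell)=F^0(\eta\ell)$, so that $f_{-\eta}=\bar f_\eta$
by reflection. Eq.\,(\ref{rule}) gives
$f_\eta'=i\eta f_\eta+c\bar f_\eta/\ell$ with $c=\int_IE^0F^0$.
By Step~2, $c'=f_1^2+\bar f_1^2$, so $c$ is real.
The equation for $f_1$ then gives $(\im f_1^2)'=c'$, and both $c$ and $\im f_1^2$
vanish at $\ell=0$. Hence
\begin{equation}
f_\eta'=i\eta f_\eta+\frac{\im (f_1^2)}{\ell}\,\bar f_\eta,\qquad
f_\eta(0)=\frac1{\sqrt\pi}.
\label{lin}
\end{equation}
At $\eta=1$ this is a closed equation. It has only one solution analytic at $0$,
since for $n\ge1$ it expresses $n\gamma_n-\frac2\pi\im\gamma_n$, and so the $n$th
Taylor coefficient $\gamma_n$, through earlier coefficients.
Once $f_1$ is known, the equation for every other $\eta$ is real-linear with
continuous coefficients. By the real part of Eq.\,(\ref{rank1R}) and by Step~2,
\[
G_{\eta\eta'}(\ell):=\ell R^0(\eta\ell,\eta'\ell)
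=\int_0^\ell\re(\bar f_\eta f_{\eta'})\,dt,\qquad
D(\ell)=\exp\Bigl(-2\int_0^\ell G_{11}(t)\frac{dt}t\Bigr).
\]
With $\Gamma=\det[G_{\eta\eta'}]_{\eta,\eta'\in\{-1,\xi,1\}}$,
Eqs.\,(\ref{minor}) and (\ref{Pr}) become, for $a_1<0<a_2$ and $r>0$,
\begin{equation}
J=\frac{\pi D\,G_{\xi\xi}}{\ell},\qquad
P_{\rm c}=\frac{\pi D\,\Gamma}{\ell^3},\qquad
P_{\rm r}(r)=\frac{4\pi}{(1+r)^2}\int_0^\infty\frac{D\,\Gamma}{\ell^2}\,d\ell .
\label{final}
\end{equation}
One nonlinear equation thus serves all values of $r$.

We note that the case $\eta=1$ of Eq.\,(\ref{lin}) is, up to scaling, the known
first-order system behind the Painlev\'e~V description of the gap probability
\cite{JMMS}; see Ref.\,\cite{VA} for its real form.
Eq.\,(\ref{final}) is a bulk counterpart of the Lax-pair formula of Perret and
Schehr \cite{PS} for the first gap at the soft edge.

\end{document}
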